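# The Price of Pathwise Fairness in Contextual Experiments: Exact Exponents in the Number of Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair contextual experiment must find the best of $K$ treatments in each of $M$ subgroups, with population-weighted error at most $\delta$, while giving every treatment a share $q$ of every subgroup. Gan et al. (2026) impose these shares in expectation and bound their price by a constant. We show that no such bound survives when the shares must hold along every sample path, even up to a fixed number of units. Fix $K$, $q>0$ and $\delta<1/2$, and let $M$ grow. With binary outcomes, pathwise fairness can multiply the optimal sample size by a factor of order $M^\beta$, for an explicit $\beta>0$. Under strictly balanced assignment, $\beta=\frac12-\frac1{K+1}$. This exponent is the largest possible for populations of equal-size subgroups of finitely many types, outside countably many values of $\delta$ for each population. Under the same restrictions, we determine the optimal sample size for both notions of fairness, in the worst case over subgroup labels. It has order $M^{1-1/k}$, where $k\in\{1,2,\dots,\infty\}$ is given by a moment problem.

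## 1 Introduction

Clinical trials and online experiments often divide their populations into many subgroups, because the best treatment may differ between them. Simchi-Levi, Wang, and Xu (2024) formalize the goal through the $\delta$-weighted-PAC constraint: the expected share of the population that receives a wrong recommendation must be at most $\delta$. Gan et al. (2026) add minimum allocation shares within each subgroup and propose the F-CTSD algorithm. They bound the price of fairness, defined as a ratio of characteristic times, by $1/q_{\min}$ for any number of subgroups.

Their fairness guarantee holds in expectation, and their experiments report the realized shortfall as a separate performance measure. A natural improvement would control this shortfall on every run while keeping the price bounded. We show that this is impossible.

The obstruction appears when an experiment could stop before most subgroups have been seen. Such an experiment must certify that one treatment is best almost everywhere. Its evidence comes from the few subgroups that appear repeatedly, and the first subgroups with $k$ visits appear after about $M^{1-1/k}$ units. With binary outcomes, a certificate may need $k$ outcomes of the *same* treatment in one subgroup. A pathwise floor forces other treatments in between, so more visits are needed and the exponent rises.

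Our contributions, for fixed $K$, $q$ and $\delta$, are the following.

1. **Price of Fairness.** Fairness in expectation costs at most a factor $K$ on every instance. With binary outcomes, pathwise fairness with any fixed tolerance can cost a factor $M^\beta$. We find the exact worst-case $\beta$ over equal-size, finite-type populations for which $\delta$ is not a critical value (Theorem 2).

2. **Optimal Sample Size.** For those populations, we prove matching bounds of order $M^{1-1/k}$ under both notions of fairness (Theorem 5). The upper bound is attained by a design that is valid for all subgroup sizes. The lower bound of Gan et al. stays bounded in $M$ on these populations.

3. **Closed-Form Exponents.** For two treatments with binary outcomes, equal-size subgroups and an effect of at least $\Delta$ in every subgroup, we give the minimax exponent in closed form, except at the values of $\Delta$ where it jumps (Theorem 6).

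## 2 Related Work

**Adaptive design and best arm identification.** Track-and-Stop (Garivier and Kaufmann 2016) underlies the contextual designs of Simchi-Levi, Wang, and Xu (2024) and Gan et al. (2026), whose optimality statements concern $\delta\to0$. Shahverdikondori, Etesami, and Kiyavash (2026) obtain tight weighted simple-regret rates when units far outnumber subgroups. We fix $\delta$ and let the number of subgroups grow.

**Fairness.** Russo and Vannella (2024) introduced floors in expectation for best arm identification and bounded their price. What they call sample-path fairness constrains the expectation of a ratio. Our pathwise constraint is instead the one that Patil et al. (2021) use for regret minimization, applied within each subgroup. We know of no earlier polynomial separation between the two notions for contextual identification.

**Sublinear inference.** The closest work in technique is that of Levi, Ron, and Rubinfeld (2014). They show that testing whether $M$ randomly sampled distributions have similar means takes roughly $M^{1-\mathrm{poly}(\epsilon)}$ samples. Kong, Valiant, and Brunskill (2020) estimate the value of the best linear policy from sublinearly many samples, without returning a policy. We borrow three ideas from this area:

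- lower bounds from moment matching and rare collisions (Raskhodnikova et al. 2009);
- moment estimates for populations of coins (Tian, Kong, and Valiant 2017);
- Chebyshev extremal constructions (Wu and Yang 2019).

## 3 Fairness-Aware Experimental Design

### 3.1 Adaptive Experimental Design

In round $t$, a unit arrives from subgroup $x_t\in\{1,\dots,M\}$, drawn independently from an unknown distribution $p$ with positive entries. It receives a treatment $a_t\in\{1,\dots,K\}$, where $K\ge2$, and yields an independent outcome with mean $\theta_{x_t,a_t}$. Each vector $\theta_x$ has a unique best treatment $a_x^*$. An instance is $\nu=(p,\theta_1,\dots,\theta_M)$.

Means lie in a known nondegenerate compact interval $I$. Outcomes are either Bernoulli, with $I=[0,1]$, or come from a regular one-parameter exponential family whose open mean range contains $I$. We use two standard properties of these families.

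- **(P1)** The densities $f_u$ are continuous in the mean $u$, and $C_0:=\int\sup_{u\in I}f_u<\infty$.
- **(P2)** There is $c_0>0$ such that an average of $n$ outcomes misses its mean by more than $\epsilon\in(0,1]$ with probability at most $2e^{-c_0n\epsilon^2}$.

A design consists of a sampling rule defined for all rounds, a stopping time $\tau\ge1$, and recommendations $\hat a_x$. It may be randomized. Fix $\delta\in(0,1/2)$.

**Definition 1 (Valid design).** A design is *valid* if, on every instance, it stops almost surely and
$$\sum_xp_x\,\mathbb P_\nu(\hat a_x\ne a_x^*)\le\delta .$$

### 3.2 Two Notions of Fairness

Let $N_x(t)$ count the units from subgroup $x$ in the first $t$ rounds, and let $N_{x,a}(t)$ count those given treatment $a$. Fix a common floor $q\in(0,1/K]$.

**Definition 2 (Fairness in expectation; Gan et al. 2026).** A design is *fair in expectation* if $\mathbb E_\nu N_{x,a}(\tau)\ge q\,\mathbb E_\nu N_x(\tau)$ for all $\nu$, $x$ and $a$.

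**Definition 3 (Pathwise fairness).** For a tolerance $\alpha\in\{0,1,2,\dots,\infty\}$, put $\varphi(n)=(\lfloor qn\rfloor-\alpha)_+$. A design is *$\alpha$-pathwise fair* if its sampling rule satisfies, on every history,
$$N_{x,a}(t)\ge\varphi(N_x(t))\qquad\text{for all }x,\ a\text{ and }t\ge1 .$$

The case $\alpha=\infty$ imposes no constraint. The case $q=1/K$, $\alpha=0$ is strictly balanced assignment, in which each subgroup is treated in blocks containing every treatment once.

The optimal sample size is
$$\mathcal T_\alpha(\nu)=\inf_{\text{designs}}\ \max_\sigma\ \mathbb E_{\nu^\sigma}[\tau].$$
Here the infimum is over valid $\alpha$-pathwise fair designs, and $\nu^\sigma$ is $\nu$ with its subgroup labels permuted by $\sigma$. We define $\mathcal T_{\exp}(\nu)$ in the same way for valid designs that are fair in expectation. The maximum excludes designs that have the labels built in, as permuting arms does in Simchowitz, Jamieson, and Recht (2017).

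An instance has *equal sizes* if $p_x=1/M$ for all $x$. Its *profile* $G_\nu$ is the empirical distribution of $\theta_1,\dots,\theta_M$. A *tie* is a vector in $I^K$ with no unique largest coordinate. A *finite-type population* is a finitely supported law $G$ without ties, together with equal-size instances $\nu_M$ whose profiles converge to $G$ in total variation.

Constants in asymptotic notation may depend on everything except $M$.

## 4 Fair Repeat-and-Certify Algorithm

The Fair Repeat-and-Certify algorithm (F-RC) takes $\alpha$ and a slack $\eta\in(0,\delta)$ as inputs. It knows neither $p$ nor the profile. It is built to attain the right exponent, and we have not optimized its constants.

### 4.1 Sampling Rule

The treatments given so far in a subgroup form a *word*. Call a word *admissible* if it extends to an infinite sequence in which every prefix of length $n$ contains each treatment at least $\varphi(n)$ times. Any history can be continued by arrivals from a single subgroup. Hence a design is $\alpha$-pathwise fair exactly when all its words are admissible.

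F-RC draws each treatment uniformly from those that keep the word of the arriving subgroup admissible. Every admissible word of length $k$ then has probability at least $K^{-k}$.

### 4.2 Stopping Rule

We first describe what $k$ visits to a subgroup can reveal. Let $V_k^\alpha$ be the linear span of the functions
$$\theta\mapsto\mathbb E_\theta f(r_1,\dots,r_k)\qquad(\theta\in I^K),$$
where $f$ is bounded and measurable and $r_1,\dots,r_k$ are the outcomes along an admissible word of length $k$. These functions are continuous by (P1). The spaces contain the constants and increase with $k$.

For laws $G,H$ on $I^K$, write $H\equiv_kG$ if they give the same integral to every function in $V_k^\alpha$. Let $B_a=\{\theta:\theta_a\le\max_{b\ne a}\theta_b\}$, and define
$$h_k^\alpha(G)=\min_a\ \max_{H\equiv_kG}H(B_a),\qquad h_*(G)=\min_aG(B_a).\tag{1}$$
Thus $h_k^\alpha(G)$ is the smallest error of a common recommendation that $k$-visit data can certify. It decreases to $h_*(G)$ as $k$ grows (Lemma 1).

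**Definition 4 (Certification order).** Let $k_\alpha(G)$ be the least $k\ge1$ with $h_k^\alpha(G)<\delta$, or $\infty$ if there is none. Call $\delta$ *critical* for $G$ if it equals $h_*(G)$ or one of the countably many numbers $h_k^\alpha(G)$.

F-RC stops as soon as a certificate check or a fallback stage passes.

**Certificates.** A certificate is a triple $(a,k,F)$ with $F\in V_k^\alpha$ and $F\ge\mathbf 1_{B_a}$. For each $(a,k)$, fix a countable set of such functions that is dense among them in the supremum norm.

Write $F(\theta)=\sum_{\mathbf a}\mathbb E_\theta f_{\mathbf a}$, a sum over admissible words of length $k$. If subgroup $x$ begins with the word $\mathbf a$ and outcomes $r_1,\dots,r_k$, its *score* is
$$\xi_x=f_{\mathbf a}(r_1,\dots,r_k)/\mathbb P(\mathbf a).$$
The score is bounded and has mean $F(\theta_x)$. Enumerate, by $i=1,2,\dots$, all tuples $(a,k,F,A)$ in which $A\ge1$ is an integer bounding the absolute value of the score.

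**Checks.** The design gives its units artificial arrival times, with independent exponential spacings of rate $M$. For $s\in(0,1]$, consider the $k$ windows $(0,s],(s,2s],\dots,((k-1)s,ks]$. Let $D_x$ indicate that $x$ appears in every window, and let $D'_x$ indicate that it appears in the first. At clock time $ks$, compute
$$Y=\frac1{Ms^k}\sum_x(\xi_x+A)D_x,\qquad Z=\frac1{Ms}\sum_xD'_x,$$
$$U=Y-(1+Ak)Z+1+(k-1)\Big(A+\frac1{4A}\Big).\tag{2}$$
The terms involving $A$ protect against unequal subgroup sizes.

Check $(i,\ell)$, for $\ell=1,2,\dots$, uses tuple $i$ and $s=(\lambda_i\ell/M)^{1/k}$, provided that $s\le1$. It passes if $U\le\delta-\eta$. The constants $\lambda_i\ge i$ are fixed in Appendix C, and there are finitely many checks for each $M$.

**Fallback.** Stage $j\ge j_0$ takes place at round $t_j=2^jM$, with $j_0$ fixed in Appendix C. Put $b_j=\lceil2^{j/2}\rceil$. A subgroup is *resolved* if every treatment has at least $b_j$ outcomes in it and, among the averages of the first $b_j$ outcomes, one exceeds all others by more than $2\cdot2^{-j/8}$. The stage passes at round $2t_j$ if at most a fraction $\delta-\eta$ of the units $t_j+1,\dots,2t_j$ belong to unresolved subgroups.

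### 4.3 Selection Rule

If a check stops the experiment, F-RC recommends that check's treatment $a$ to every subgroup. If a fallback stage stops it, F-RC recommends the leading treatment in each resolved subgroup and treatment 1 elsewhere. Simultaneous passes are ordered in any fixed way.

## 5 Theoretical Analysis

We state the lower bound, then the price of fairness, and then the guarantees of F-RC. All proofs are in the Appendix.

### 5.1 Sample Complexity Lower Bound

**Theorem 1 (Instance-dependent Lower Bound).** Let $\nu$ have equal sizes, and let $0<\gamma\le\frac12-\delta$.

(a) If $k\ge2$, $h_{k-1}^\alpha(G_\nu)\ge\delta+\gamma$ and $M\ge M_0(k,\gamma,K,C_0)$, then
$$\mathcal T_\alpha(\nu)\ge\gamma^{1+1/k}M^{1-1/k}.$$

(b) If $h_*(G_\nu)\ge\delta+\gamma$, then $\mathcal T_\alpha(\nu)\ge\gamma^2M/2$.

**Remark 1.** The proof uses only equal-size alternatives, so it also applies to designs that know $p$. With $\alpha=\infty$ it covers every valid design.

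### 5.2 The Price of Fairness

Put $\kappa=1-(K-1)q\ge1/K$. An elementary thinning argument shows that fairness in expectation has a bounded price at every $M$ and $\delta$.

**Proposition 1.** Every instance satisfies $\mathcal T_\infty(\nu)\le\mathcal T_{\exp}(\nu)\le\mathcal T_\infty(\nu)/\kappa$.

The price of pathwise fairness depends on the number of visits needed to give one treatment $k$ times. By Lemma 4, this number is
$$n_\alpha(k)=\min\{n\ge1:\ t-(K-1)\varphi(t)\ge k\text{ for all integers }t\ge n\}.$$
In particular, $n_\infty(k)=k$. Define
$$\beta=\max_{k\ge1}\Big(\frac1k-\frac1{n_\alpha(k)}\Big).$$

**Theorem 2 (Price of Pathwise Fairness).** Let outcomes be Bernoulli and let $\alpha<\infty$.

(a) There is a finite-type population, with all means in $(0,1)$ and $\delta$ not critical, on which
$$\frac{\mathcal T_\alpha(\nu_M)}{\mathcal T_{\exp}(\nu_M)}=\Theta(M^\beta).$$

(b) On every finite-type population for which $\delta$ is not critical, this ratio is $O(M^\beta)$.

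(c) The exponent $\beta$ is positive. If $q=1/K$ and $\alpha=0$, then $\beta=\frac12-\frac1{K+1}$, and all subgroups in (a) can be taken identical. For fixed $K$ and $q$, as $\alpha\to\infty$,
$$\beta=\frac q\alpha\cdot\frac{1-\sqrt\kappa}{1+\sqrt\kappa}+O(\alpha^{-2}).$$

**Remark 2.** No fixed tolerance restores a bounded price, however small the floor is. The lower bound also applies to designs that satisfy both notions of fairness.

The separation depends on the outcome family.

**Proposition 2.** For Gaussian outcomes with known variance, $h_k^\alpha(G)$ does not depend on $\alpha$. Hence the ratio in Theorem 2 is $O(1)$ on every finite-type population for which $\delta$ is not critical.

### 5.3 Fairness Guarantees

**Theorem 3 (Validity and Fairness).** F-RC is valid and $\alpha$-pathwise fair. For $\alpha=\infty$, it is fair in expectation.

### 5.4 Sample Complexity Guarantees

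**Theorem 4 (Upper Bound).** Consider any sequence of equal-size instances, with $M\to\infty$, whose profiles converge weakly to a law $G$ that gives no mass to ties. Then F-RC has $\mathbb E[\tau]=O(M)$. If $h_k^\alpha(G)<\delta-\eta$, then $\mathbb E[\tau]=O(M^{1-1/k})$.

**Theorem 5 (Optimal Sample Size).** On every finite-type population for which $\delta$ is not critical,
$$\mathcal T_\alpha(\nu_M)=\Theta\big(M^{1-1/k_\alpha(G)}\big),\qquad \mathcal T_{\exp}(\nu_M)=\Theta\big(M^{1-1/k_\infty(G)}\big),$$
with $1/\infty=0$. Both are sublinear exactly when one treatment is best for more than a share $1-\delta$ of $G$.

**Theorem 6 (Minimax Exponent).** Let $K=2$ with Bernoulli outcomes, and let $\Delta\in(0,1)$. Consider the equal-size instances with $\theta_{x,1}-\theta_{x,2}\ge\Delta$ for all $x$. Suppose that
$$\rho=\frac{\operatorname{artanh}\sqrt{1-\delta}}{\operatorname{artanh}\sqrt\Delta}$$
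is not an integer, and put $k=\lceil\rho\rceil$. Among valid designs, the minimax expected sample size over these instances is $\Theta(M^{1-1/k})$ under fairness in expectation, and $\Theta(M^{1-1/n_\alpha(k)})$ under $\alpha$-pathwise fairness.

**Remark 3.** Gan et al. motivate their stopping rule by stating that every valid design must satisfy
$$\sum_xp_x\exp\Big\{-\sum_a\mathbb E[N_{x,a}(\tau)]\,\mathrm{KL}(\nu_{x,a},\nu'_{x,a})\Big\}\le4\delta$$
whenever each $\nu'_x$ has a different best treatment from $\nu_x$. This condition is not necessary. Take the identical subgroups of Theorem 2(c), and obtain $\nu_x'$ by swapping the first two means. For $\delta<1/4$, Jensen's inequality would give $\mathbb E[\tau]=\Omega(M)$, whereas $\mathcal T_{\exp}=\Theta(\sqrt M)$ on this population.

## 6 Numerical Illustration

The table evaluates the exponent of $M$ in Theorem 6 for $\delta=0.05$ and $q=1/2$. The entries come from the formulas; no simulation is involved.

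| Minimum effect $\Delta$ | In expectation | Pathwise, $\alpha=1$ | Pathwise, $\alpha=0$ |
|---|---|---|---|
| 0.7 | 1/2 | 1/2 | 2/3 |
| 0.5 | 2/3 | 2/3 | 4/5 |
| 0.3 | 3/4 | 4/5 | 6/7 |
| 0.1 | 6/7 | 10/11 | 12/13 |

## 7 Conclusion

A price of fairness that is independent of the number of subgroups cannot be extended from expected allocations to realized ones. With binary outcomes, pathwise floors can raise the exponent of the optimal sample size, and we have determined by how much. Our matching upper bounds concern equal-size subgroups and noncritical $\delta$. Optimal rates for unequal sizes, the behavior at critical values, and the leading constants remain open.

## Appendix

We omit the superscript $\alpha$ when it is fixed.

### A The Moment Problem

The laws on $I^K$ form a weakly compact set, and $\{H:H\equiv_kG\}$ is a closed subset. Since $B_a$ is closed, $H\mapsto H(B_a)$ is upper semicontinuous. The maximum in (1) is therefore attained. Part (a) below is the classical duality for moment bounds (Isii 1962).

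**Lemma 1.** (a) $\max_{H\equiv_kG}H(B_a)=\inf\{\int F\,dG:F\in V_k,\ F\ge\mathbf 1_{B_a}\}$.

(b) $h_k(G)$ decreases to $h_*(G)$.

*Proof.* (a) The inequality $\le$ is immediate. For the converse, consider
$$\Phi(H,F)=H(B_a)+\int F\,d(G-H).$$
It is affine and upper semicontinuous in $H$, which ranges over a compact convex set. It is affine and continuous in $F\in V_k$. Under these conditions, Sion's (1958) minimax theorem gives $\max_H\inf_F\Phi=\inf_F\max_H\Phi$.

The left side equals $\max_{H\equiv_kG}H(B_a)$. On the right, $\max_H\Phi(H,F)=\int F'dG$, where $F'=F+\max_\theta(\mathbf 1_{B_a}-F)$ lies in $V_k$ and dominates $\mathbf 1_{B_a}$.

(b) Monotonicity and $h_k\ge h_*$ are clear. Fix $a$, and let $H$ be a weak limit point of maximizers $H_k$. Then $H\equiv_kG$ for every $k$. The round-robin sequence is admissible, and its outcomes determine $\theta$ by the law of large numbers. Hence $H=G$, and upper semicontinuity gives $\lim_kH_k(B_a)\le G(B_a)$. ∎

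### B Proof of Theorem 1

Fix a valid $\alpha$-pathwise fair design and write $G=G_\nu$. Let $\mathbb P_{\rm perm}$ be the law of the experiment under a uniformly random relabeling of $\nu$. It suffices to bound the mean of $\tau$ under this law.

**Part (a).** Put $n=\lfloor\gamma^{1/k}M^{1-1/k}\rfloor$, and run the sampling rule for $n$ rounds regardless of stopping. Let $E$ be the event that no subgroup appears $k$ or more times in these rounds. A union bound gives
$$\mathbb P(E^c)\le\binom nkM^{1-k}\le\gamma/2.\tag{3}$$
For a law $H$, let $\mathbb P_H$ describe the equal-size experiment with $\theta_1,\dots,\theta_M$ drawn independently from $H$.

*Step 1: a hard alternative.* We construct $H\equiv_{k-1}G$ and tie-free perturbations $H_\epsilon$ such that $H_\epsilon(B_b)\ge\delta+\gamma$ for every treatment $b$.

If $h_*(G)\ge\delta+\gamma$, take $H=H_\epsilon=G$. Otherwise $G(B_a)<\delta+\gamma$ for some $a$. Mixing $G$ with a maximizer in (1) for this $a$ gives $H\equiv_{k-1}G$ with $H(B_a)=\delta+\gamma$.

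For $\theta\in B_a$, let $b$ be the first treatment other than $a$ with maximal mean. Replace $\theta$ by $(1-\epsilon)\theta+\epsilon e^b$, where $e^b$ has coordinate $b$ equal to $\max I$ and all other coordinates equal to $\min I$. This makes $b$ uniquely best. Leave the points outside $B_a$ fixed, and call the resulting law $H_\epsilon$. Under $H_\epsilon$, treatment $a$ is best with probability exactly $1-\delta-\gamma\ge\delta+\gamma$. The claim follows for $a$ and for every other treatment.

*Step 2: validity under the alternative.* On $\{\tau\le n\}$, at least $M-n$ subgroups are unseen. Under $\mathbb P_{H_\epsilon}$, their mean vectors still have law $H_\epsilon$ given the observations. Averaging Definition 1 over the random instance gives
$$\delta\ge(1-n/M)(\delta+\gamma)\,\mathbb P_{H_\epsilon}(\tau\le n).$$
By (P1), outcome laws are uniformly continuous in total variation as functions of the mean, so we may let $\epsilon\to0$. Since $\delta+\gamma\le1/2$,
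$$\mathbb P_H(\tau\le n)\le\frac{1-2\gamma}{1-n/M}.\tag{4}$$

*Step 3: indistinguishability on $E$.* Condition on the design's random seed, so that $a_t$ is a function of the past and $x_t$. Under $\mathbb P_H$, the first $n$ contexts and outcomes have density
$$M^{-n}\prod_x\int\prod_{t\le n:\,x_t=x}f_{\theta_{a_t}}(r_t)\,H(d\theta).$$
On $E$, each factor is the outcome density of an admissible word of length at most $k-1$. It is unchanged, almost everywhere, when $H$ is replaced by $G$. Therefore
$$\mathbb P_G(\tau\le n,\ E)=\mathbb P_H(\tau\le n,\ E).\tag{5}$$

*Step 4: from independent draws to a relabeling.* We compare sampling with and without replacement through relative entropy, as in Stam (1978). Give each subgroup a table of potential outcomes for its first $k-1$ visits under all $K$ treatments. Let $\mu_x$ be the density of a table under $\theta_x$, and let $\mu=M^{-1}\sum_x\mu_x$.

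Given arrivals in $E$, the history is a function of the seed and at most $n$ tables. Under $\mathbb P_G$, these tables are independent with density $\mu$. Under $\mathbb P_{\rm perm}$, condition on the first $i$ tables and the indices that generated them. The next table has density $\mu_J$, the average of $\mu_x$ over the uniformly random set $J$ of the $M-i$ unused indices. The variance formula for sampling without replacement gives, pointwise,
$$\mathbb E(\mu_J-\mu)^2=\frac{i}{(M-i)(M-1)}\cdot\frac1M\sum_x(\mu_x-\mu)^2\le\frac{i\,\mu\max_x\mu_x}{(M-i)(M-1)}.$$

By (P1), $\int\max_x\mu_x\le C_1:=C_0^{K(k-1)}$. Apply the chain rule, convexity of relative entropy, and $\mathrm{KL}\le\chi^2$. For $n\le M/2$, the relative entropy between the two laws of $n$ tables is at most $2C_1n^2/M^2$. Pinsker's inequality gives
$$\mathbb P_{\rm perm}(\tau\le n,\ E)\le\mathbb P_G(\tau\le n,\ E)+\sqrt{C_1}\,n/M.\tag{6}$$

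Since $n/M\le M^{-1/k}$, equations (3)–(6) yield $\mathbb P_{\rm perm}(\tau\le n)\le1-\gamma$ for $M\ge M_0$. The mean of $\tau$ is thus at least $\gamma(n+1)\ge\gamma^{1+1/k}M^{1-1/k}$.

**Part (b).** Put $n=\lfloor\gamma M/2\rfloor$. On $\{\tau\le n\}$, condition on the seed, the history and the indices assigned to the visited subgroups. Each unseen subgroup has a uniformly random unused index. For every $a$, at least $(\delta+\gamma)M-n$ unused indices have mean vectors in $B_a$. The conditional expected number of errors is therefore at least $(\delta+\gamma/2)M$.

Validity gives $\mathbb P_{\rm perm}(\tau\le n)\le\delta/(\delta+\gamma/2)\le1-\gamma$. The mean of $\tau$ is at least $\gamma(n+1)\ge\gamma^2M/2$. ∎

### C Analysis of F-RC

All checks and stages are defined on the experiment run without stopping. We regard the treatments and outcomes of each subgroup as drawn in advance, independently of other subgroups and of the arrivals. On the artificial clock, subgroups arrive as independent Poisson processes with rates $w_x=Mp_x$, whose average is 1.

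**Lemma 2.** Fix a tuple $(a,k,F,A)$ and $\gamma\in(0,1)$. There is $c=c(k,A,\gamma)>0$ such that the following hold for all $M$ and $s\in(0,1]$.

(a) On any instance with $\sum_xp_x\mathbf 1_{B_a}(\theta_x)\ge\delta-\eta+\gamma$, we have $\mathbb P(U\le\delta-\eta)\le2e^{-cMs^k}$.

(b) On any equal-size instance with
$$\int F\,dG_\nu+\frac{k-1}{4A}+\frac{(1+Ak)s}2\le\delta-\eta-\gamma,$$
we have $\mathbb P(U>\delta-\eta)\le2e^{-cMs^k}$.

*Proof.* Put $v_x=(1-e^{-sw_x})/s\in[0,w_x]$. Then $\mathbb ED'_x=sv_x$ and $\mathbb ED_x=(sv_x)^k$. For $v\ge0$, let
$$\psi(v)=v^k-kv+k-1=(v-1)^2\sum_{j=0}^{k-2}(k-1-j)v^j\ge(k-1)(v-1)^2 .$$
Taking expectations in (2) gives
$$\mathbb EU=\frac1M\sum_x\Big[w_x-v_x+v_x^kF(\theta_x)+A\psi(v_x)+\frac{k-1}{4A}\Big].\tag{7}$$
Put $m=Ms^k$. The statistics $Y$ and $Z$ are sums of independent terms in $[0,2A/m]$ and $[0,1/m]$, respectively, and $\mathbb EZ\le1$.

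(a) Every bracket in (7) is nonnegative. If $\theta_x\in B_a$, then $F(\theta_x)\ge1$. Since $v^k-v\ge(k-1)(v-1)$, that bracket is at least
$$w_x+(k-1)A\Big(v_x-1+\frac1{2A}\Big)^2\ge w_x .$$
Hence $\mathbb EU\ge\sum_xp_x\mathbf 1_{B_a}(\theta_x)\ge\delta-\eta+\gamma$.

By Bernstein's inequality, $(1+Ak)(Z-\mathbb EZ)\le\gamma/2$ except with probability $e^{-cm}$. On this event, $U\le\delta-\eta$ implies $Y\le y$, where
$$y=\delta-\eta+\frac\gamma2+(1+Ak)\mathbb EZ-1-(k-1)\Big(A+\frac1{4A}\Big).$$
Here $y\le A+1$ and $\mathbb EY\ge y+\gamma/2$. If $y<0$, then $Y\le y$ is impossible. Otherwise the lower-tail Chernoff bound gives
$$\mathbb P(Y\le y)\le\exp\Big(-\frac{m(\mathbb EY-y)^2}{4A\,\mathbb EY}\Big)\le\exp\Big(-\frac{m\gamma^2}{16A(A+2)}\Big),$$
because $(z-y)^2/z$ increases for $z>y$.

(b) Now $w_x=1$ and $1-s/2\le v_x\le1$, so $\psi(v_x)\le ks/2$. Equation (7) gives $\mathbb EU\le\delta-\eta-\gamma$. Also $\mathbb EY\le2A$. Bernstein's inequality for the upper tail of $Y$ and the lower tail of $Z$ completes the proof. ∎

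**Lemma 3.** Let $\tau'$ be the first round at which a fallback stage passes. Suppose that, outside a set $\mathcal N$ of subgroups of total mass at most $(\delta-\eta)/4$, every subgroup has $w_x\ge w>0$ and a gap of at least $\Delta>0$ between its two largest means. Then $\mathbb E[\tau'^2]\le CM^2$, where $C$ depends on the instance only through $w$ and $\Delta$.

*Proof.* Fix $x\notin\mathcal N$ and a large $j$. By round $t_j$, subgroup $x$ has at least $w2^{j-1}$ visits, except with probability $\exp(-w2^{j-3})$. These visits include $b_j$ uses of each treatment. This holds surely if $\alpha<\infty$, and except with probability $\exp(-\Omega(2^j))$ if $\alpha=\infty$.

By (P2), all $K$ averages are within $2^{-j/8}$ of their means, except with probability $2K\exp(-c_02^{j/4})$. Once $4\cdot2^{-j/8}<\Delta$, these events imply that $x$ is resolved. So $x$ is unresolved with probability $O(8^{-j})$.

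If stage $j$ fails, then more than a fraction $(\delta-\eta)/2$ of the new units lie in $\mathcal N$, or more than that fraction lie in unresolved subgroups outside $\mathcal N$. Hoeffding's and Markov's inequalities, respectively, bound these probabilities by $O(8^{-j})$. Hence $\mathbb P(\tau'>2^{j+1}M)=O(8^{-j})$, which gives the claim. ∎

**Choice of constants.** Let $c_i$ be the constant of Lemma 2 for tuple $i$ and $\gamma=\eta/2$. Choose $\lambda_i\ge i$ and $j_0\ge1$ so that
$$\sum_{\ell\ge1}2e^{-c_i\lambda_i\ell}\le\eta2^{-i-2},\qquad\sum_{j\ge j_0}\Big(e^{-2^{j-1}\eta^2}+2Ke^{-c_02^{j/4}}\Big)\le\frac\eta4 .$$
These choices do not depend on $M$.

**Proof of Theorem 3.** Pathwise fairness holds by construction. If $\alpha=\infty$, then $a_t$ is uniform and independent of $x_t$ and $\{\tau\ge t\}$, so $\mathbb EN_{x,a}(\tau)=\mathbb EN_x(\tau)/K$. Lemma 3 with $\mathcal N=\emptyset$ gives almost sure stopping on every instance.

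Call a check *misleading* if it passes although its treatment is wrong for a mass exceeding $\delta-\eta/2$. By Lemma 2(a), some check is misleading with probability at most $\eta/4$.

Call stage $j$ *misleading* if it passes although the unresolved mass exceeds $\delta-\eta/2$. The new arrivals are independent of the resolved set, so Hoeffding's inequality bounds this probability by $e^{-2^{j-1}\eta^2}$. Let $W_j$ be the mass of the subgroups that stage $j$ resolves in favor of a wrong treatment. By (P2), $\mathbb EW_j\le2Ke^{-c_02^{j/4}}$.

If nothing is misleading, the mass of wrong recommendations is at most $\delta-\eta/2+\sum_jW_j$. It is always at most 1. Its expectation is therefore at most $\delta-\eta/2+\eta/4+\eta/4=\delta$. ∎

**Proof of Theorem 4.** For small $\Delta$, the closed set of vectors with gap at most $\Delta$ has $G$-mass below $(\delta-\eta)/4$. By weak convergence, Lemma 3 applies with this $\Delta$ and $w=1$ for all large $M$. Thus $\mathbb E[\tau'^2]=O(M^2)$, and $\tau\le\tau'$ gives the first claim.

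Suppose that $h_k(G)<\delta-\eta$. By Lemma 1(a), some listed tuple $(a,k,F,A)$ and some $\gamma\in(0,1)$ satisfy
$$\int F\,dG+\frac{k-1}{4A}+3\gamma\le\delta-\eta .$$
Let $\lambda$ be the constant of this tuple. Put $s_0=2\gamma/(1+Ak)$ and $\bar\ell=\lfloor Ms_0^k/\lambda\rfloor$. Since $F$ is continuous, $\int F\,dG_\nu\le\int F\,dG+\gamma$ for large $M$. Lemma 2(b) then shows that the tuple's $\ell$th check fails with probability at most $2e^{-c\lambda\ell}$, for every $\ell\le\bar\ell$.

Let $R_\ell$ be the number of units that have arrived at that check. It is Poisson with mean $k(\lambda\ell)^{1/k}M^{1-1/k}\ge1$, so $\mathbb ER_\ell^2\le2(\mathbb ER_\ell)^2$. Moreover,
$$\tau\le R_1+\sum_{\ell<\bar\ell}R_{\ell+1}\mathbf 1\{\text{check }\ell\text{ fails}\}+\tau'\,\mathbf 1\{\text{check }\bar\ell\text{ fails}\}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb E[\tau]=O\Big(M^{1-1/k}\sum_{\ell\ge0}(\ell+1)^{1/k}e^{-c\lambda\ell/2}+Me^{-c\lambda\bar\ell/2}\Big)=O(M^{1-1/k}).\qquad∎$$

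**Proof of Theorem 5.** Let $k=k_\alpha(G)$. Relabeling does not change a profile. So Theorem 4, with $\eta$ small enough and applied to the worst relabelings, gives the upper bound. For the lower bound there are three cases.

- If $k=1$, use $\tau\ge1$.
- If $2\le k<\infty$, then $h_{k-1}(G)>\delta$ because $\delta$ is not critical. Since $G$ has finite support, $G_{\nu_M}=(1-\epsilon_M)G+\epsilon_MQ_M$ for some laws $Q_M$ and some $\epsilon_M\to0$. Replacing $G$ by any $H\equiv_{k-1}G$ in this mixture shows that $h_{k-1}(G_{\nu_M})\ge(1-\epsilon_M)h_{k-1}(G)$. Theorem 1(a) applies.
- If $k=\infty$, Lemma 1(b) and noncriticality give $h_*(G)>\delta$. Theorem 1(b) applies.

Proposition 1 transfers the result for $\alpha=\infty$ to $\mathcal T_{\exp}$. By Lemma 1(b), $k$ is finite exactly when $h_*(G)<\delta$. ∎

### D The Price of Fairness

**Proof of Proposition 1.** The first inequality is immediate. For the second, simulate any valid design as follows. With probability $\kappa$, independently for each unit, pass the unit to that design and use the treatment it chooses. Otherwise, give the unit one of the other $K-1$ treatments uniformly at random and hide it from the design.

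The simulated design sees an experiment with the original law, so validity is preserved. By Wald's identity, the expected sample size is multiplied by $1/\kappa$. In every round, each treatment has conditional probability $q$ or $\kappa\ge q$. This gives Definition 2. ∎

**Lemma 4.** (a) An admissible word containing some treatment $k$ times has length at least $n_\alpha(k)$.

(b) If the nonnegative integers $m_1,\dots,m_K$ sum to at most $k$, then some admissible word of length $n_\alpha(k)$ contains each treatment $a$ at least $m_a$ times.

*Proof.* (a) Let the word have length $n$, and extend it admissibly. For each $t\ge n$, counting the letters in the prefix of length $t$ gives $t\ge k+(K-1)\varphi(t)$.

(b) The case $\alpha=\infty$ is clear. Otherwise we use the classical earliest-deadline-first rule. Put $n=n_\alpha(k)$. Regard the $j$th use of treatment $a$ as a job with deadline $\min\{t:\varphi(t)\ge j\}$. If $j\le m_a$ and this deadline exceeds $n$, lower it to $n$.

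For $t<n$, the number of jobs due by time $t$ is $K\varphi(t)\le t$. For $t\ge n$, it is
$$\sum_a\max\{m_a,\varphi(t)\}\le\max\{K\varphi(t),\ k+(K-1)\varphi(t)\}\le t .$$
Listing the jobs by nondecreasing deadline therefore meets every deadline. The first $n$ treatments in this list form the required word. ∎

For Bernoulli outcomes, $V_n^\alpha$ is spanned by the monomials $\prod_a\theta_a^{m_a}$ whose exponents are bounded by the letter counts of an admissible word of length $n$. Lemma 4 has two consequences.

- **(V1)** $V^\alpha_{n_\alpha(k)}$ contains $V_k^\infty$, the space of polynomials of total degree at most $k$.
- **(V2)** For $k\ge2$, every function in $V^\alpha_{n_\alpha(k)-1}$ has degree at most $k-1$ in $\theta_1$.

**A Chebyshev certificate.** Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\Delta\in(0,1)$, put
$$e_k(\Delta)=\frac2{1+T_k\big(\frac{1+\Delta}{1-\Delta}\big)}=\operatorname{sech}^2\big(k\operatorname{artanh}\sqrt\Delta\big).$$
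The equality holds because $\frac{1+\Delta}{1-\Delta}=\cosh(2\operatorname{artanh}\sqrt\Delta)$. With $\rho$ as in Theorem 6, we have $e_k(\Delta)<\delta$ if $k>\rho$, and $e_k(\Delta)>\delta$ if $k<\rho$. Define
$$F_k(\theta)=\frac{e_k(\Delta)}2\bigg[1+T_k\Big(\frac{1+\Delta-2(\theta_1-\theta_2)}{1-\Delta}\Big)\bigg].$$
On $[0,1]^K$, the argument of $T_k$ is at least $-1$. Since $|T_k|\le1$ on $[-1,1]$ and $T_k$ increases on $[1,\infty)$,
$$F_k(\theta)\ge\mathbf 1\{\theta_1\le\theta_2\}\ \text{ everywhere},\qquad F_k(\theta)\le e_k(\Delta)\ \text{ if }\theta_1-\theta_2\ge\Delta.\tag{8}$$

**Lemma 5.** Let outcomes be Bernoulli, and suppose that $k\ge2$ and $k-1<\rho<k$. There is a finitely supported law $G$ on
$$\{\theta\in(0,1)^K:\ \theta_2=\dots=\theta_K\le\theta_1-\Delta\}$$
for which $\delta$ is not critical and $k_\alpha(G)=n_\alpha(k)$ for every $\alpha$. If $k=2$, then $G$ is a point mass.

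*Proof.* Put $j=k-1$. Choose $c>0$ so small that $\Delta'=\Delta/(1-2c)$ lies in $(0,1)$ and $e_j(\Delta')>\delta$. Let $u_*=\frac{1+\Delta'}{1-\Delta'}$, and let $u_i=\cos(i\pi/j)$ for $0\le i\le j$.

Let $L_i=\prod_{l\ne i}\frac{u_*-u_l}{u_i-u_l}$, which has sign $(-1)^i$. By Lagrange interpolation, $P(u_*)=\sum_iL_iP(u_i)$ for every polynomial $P$ of degree at most $j$. Taking $P=1$ and $P=T_j$ gives
$$\sum_{i\text{ even}}L_i=1+\sum_{i\text{ odd}}|L_i|=\frac1{e_j(\Delta')} .$$
We obtain two probability laws with the same first $j$ moments:

- the first puts mass $e_j(\Delta')L_i$ on $u_i$ for even $i$;
- the second puts mass $e_j(\Delta')$ on $u_*$, and mass $e_j(\Delta')|L_i|$ on $u_i$ for odd $i$.

Let $G$ and $H$ be their images under the affine map
$$u\mapsto\Big(c+(1-2c)\frac{1+\Delta'-(1-\Delta')u}2,\ c,\dots,c\Big).$$
This map sends $[-1,1]$ to vectors with $\theta_1\in[c+\Delta,1-c]$, and it sends $u_*$ to $(c,\dots,c)$. For $k=2$, the law $G$ has one atom.

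Put $n=n_\alpha(k)$. By (V2), $H\equiv_{n-1}G$. Since $H(B_1)=e_j(\Delta')>\delta$ and $G(B_a)=1$ for $a\ne1$, we get $h_{n-1}^\alpha(G)>\delta$.

Now let $H'\equiv_nG$. By (V1) and $k\ge2$, we have $\int(\theta_b-c)^2dH'=0$ for every $b\ge2$. Hence $H'(B_1)=H'(\theta_1\le\theta_2)$. By (8) and (V1), this is at most
$$\int F_k\,dH'=\int F_k\,dG\le e_k(\Delta)<\delta .$$
Thus $h_n^\alpha(G)<\delta<h_{n-1}^\alpha(G)$ for every $\alpha$, and monotonicity completes the proof. ∎

**Proof of Theorem 2.** We have $n_\alpha(k)\ge k$. Also $n_\alpha(1)=1$, because $t-(K-1)\varphi(t)$ is an integer of size at least $t/K$. If $\varphi(k)\ge1$, the condition defining $n_\alpha(k)$ fails at $t=k$, so $n_\alpha(k)>k$. The terms defining $\beta$ tend to zero. Therefore $\beta$ is positive and is attained at some $k\ge2$.

(a) For this $k$, choose $\Delta$ with $\rho=k-\frac12$. Take $G$ from Lemma 5, and form $\nu_M$ by rounding its weights to multiples of $1/M$. Theorem 5 gives
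$$\mathcal T_{\exp}(\nu_M)=\Theta(M^{1-1/k}),\qquad\mathcal T_\alpha(\nu_M)=\Theta(M^{1-1/n_\alpha(k)}).$$

(b) Let $k=k_\infty(G)$. If $k=\infty$, both sample sizes are $\Theta(M)$. Otherwise (V1) gives $k_\alpha(G)\le n_\alpha(k)$. By Theorem 5, the ratio is $O(M^{1/k-1/n_\alpha(k)})$.

(c) Let $q=1/K$ and $\alpha=0$. If $t=Kj+r$ with $0\le r<K$, then $t-(K-1)\varphi(t)=j+r$. Hence $n_0(k)=K(k-1)+1$, and for $k\ge2$,
$$\frac1k-\frac1{n_0(k)}=\frac{K-1}{kK+k/(k-1)} .$$
This is largest at $k=2$, where it equals $\frac12-\frac1{K+1}$ and Lemma 5 gives a point mass.

For the asymptotic formula, let $g(t)=t-(K-1)(qt-\alpha)_+$. This function is increasing, with slopes 1 and $\kappa\ge1/K$, and
$$g(t)\le t-(K-1)\varphi(t)\le g(t)+K-1 .$$
It follows that $n_\alpha(k)=k$ for $k\le d:=\alpha/q$. For $k=d+y$ with $y>0$, it follows that $|n_\alpha(k)-d-y/\kappa|\le K^2$. Therefore
$$\beta=\max_{y\ge0}\Big(\frac1{d+y}-\frac1{d+y/\kappa}\Big)+O(d^{-2}).$$
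The maximum is attained at $y=d\sqrt\kappa$ and equals $\frac1d\cdot\frac{1-\sqrt\kappa}{1+\sqrt\kappa}$. ∎

**Proof of Theorem 6.** The lower bounds follow from Lemma 5 and Theorem 5 if $k\ge2$, and from $\tau\ge1$ if $k=1$.

For the upper bounds, run F-RC with $\eta<\delta-e_k(\Delta)$, taking $\alpha=\infty$ for fairness in expectation. By (8) and (V1), every law $G$ on the compact set $\{\theta_1-\theta_2\ge\Delta\}$ satisfies $h^\alpha_{n_\alpha(k)}(G)\le e_k(\Delta)<\delta-\eta$. Suppose that $\mathbb E[\tau]/M^{1-1/n_\alpha(k)}\to\infty$ along some sequence of instances in the class with $M\to\infty$. A subsequence has weakly convergent profiles, which contradicts Theorem 4. ∎

**Proof of Proposition 2.** Put $d=\min\{k,K\}$. A word of $d$ distinct treatments extends to a round-robin sequence, so it is admissible for every $\alpha$. Its outcome law is the corresponding marginal of $G$ convolved with a Gaussian. This law determines the marginal, because the Gaussian characteristic function has no zeros.

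Conversely, the $d$-dimensional marginals determine the outcome law of every word of length $k$. Thus, for every $\alpha$, $H\equiv_kG$ holds exactly when these marginals agree. Theorem 5 gives the bound on the ratio. ∎
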